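# On the Size of the Null-Space Uncertainty Set in Min-Max Data-Driven Predictive Control: Sharp Order–Horizon Bounds for Weak, Nearly White Offline Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max data-driven predictive control guards against an ellipsoid of outputs generated by the non-unique solutions of the data equations. We determine how large this ellipsoid must be to cover every output that bounded online noise allows, when the offline noise is nearly white and weak relative to the excitation. Let $n$ bound the plant order, let $L_p,L_f$ be the past and future horizons, $T$ the number of data columns, and $\kappa$ the peak noise in units of its standard deviation. Over all plants, the worst value of the least safe size is of order
$$\frac{\kappa^2L_f}{T}\Big(1+n\min\Big\{n,\ \ln\Big(1+\frac{L_p}{nL_f}\Big)\Big\}\Big).$$
This holds up to an explicit remainder that vanishes, on bounded sets of queries, as the offline noise becomes white and weak. The upper bound involves the plant only through its order, and the lower bound is attained by stable all-pass plants. In the same regime, the supremum over past horizons is $(4+o(1))\kappa^2n^2L_f/T$ as $n\to\infty$. If the ellipsoid may be centered at an arbitrary predictor, the sharp order becomes $\kappa^2\min\{L_p+L_f,\,nL_f\}/T$.

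**Index Terms.** Data-driven control, robust control, uncertainty sets, lower bounds.

## I. Introduction

The fundamental lemma [2] allows the trajectories of a linear time-invariant (LTI) plant to be predicted from one recorded experiment. It underlies data-driven predictive control (DDPC) [3] and is closely tied to subspace predictive control (SPC) [4]. With noisy data, different solutions of the data equations give different predictions. Wang, Liu and Shang [1] turn this ambiguity into an ellipsoid around the SPC prediction and optimize against its worst point. The data fix the shape of the ellipsoid, and the designer chooses one size parameter $\Lambda$.

Theorem 1 of [1] gives a size that is safe under bounded noise. Its authors point out that this size is conservative and depends on unknown quantities, and they tune $\Lambda$ empirically instead. Related perturbation bounds for the SPC predictor depend on the conditioning of the data [5] or on a realization of the plant [6]. Sasfi *et al.* [7] interpret the shape of the ellipsoid as a predictive covariance and obtain confidence regions under Gaussian noise. These results do not say how large $\Lambda$ has to be for worst-case noise.

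In this paper, we answer that question for offline records whose noise is weak and nearly white, while the online noise is only assumed bounded. We give an explicit safe size and construct plants for which it cannot be reduced by more than an absolute factor. The worst-case size has three regimes. It is proportional to $L_p+L_f$ until $L_p$ is of order $nL_f$. It then grows logarithmically, and it saturates when $L_p/(nL_f)$ is exponential in $n$. We also find exactly how much, up to constants, can be saved by replacing the SPC center with any other predictor.

The closest mathematical antecedent is the inequality of Boyd and Doyle [8], by which the peak gain of a stable filter of order $n$ is at most $2n+1$ times its energy gain. It applies to steady-state predictors. SPC uses a finite window, and the usual comparison between the two, Baxter's inequality, has process-dependent constants [9]. Our main tool is a sum rule for finite windows that holds uniformly over plants. The problem with a free center is related to Schäffer's $\sqrt{en}$ bound [10], [11], whose order is sharp by [12], [13] and whose constant is asymptotically sharp by [14]. There we adapt the dilation argument of [11] and the test function of [13] to finite windows and multi-step prediction.

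Section II states the setting. Section III proves the upper bound, and Section IV constructs the matching examples. Section V draws consequences for the sizing rules of [1], and Section VI concludes.

*Notation:* A sequence of vectors $(v_k)_{k\ge0}$ is identified with $v(z)=\sum_kv_kz^k$, and finite sequences are padded with zeros. We write $\|v\|^2=\sum_k\|v_k\|^2$ and $\|v\|_1=\sum_k\|v_k\|$. The orthogonal projector onto $\mathcal S$ is $P_{\mathcal S}$, and $\ominus$ denotes an orthogonal complement within a subspace. The letters $c,C$ denote positive absolute constants that may change between occurrences. The relation $\asymp$ is equality up to such constants.

## II. Preliminaries

### A. The Null-Space Uncertainty Set

Consider a minimal LTI plant with $n_u$ inputs, $n_y$ outputs, order $n\ge1$ and lag $\ell$. It need not be stable. Its transfer matrix is $M(z)$, where $z$ is the unit delay. Fix $L_p\ge\ell$ and $L_f\ge1$, and put $L=L_p+L_f$.

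An offline experiment gives the usual Hankel matrices $U_p,U_f,Y_p,Y_f$ with $T$ columns. Put
$$\Phi=\operatorname{col}(U_p,U_f,Y_p),\qquad Z=\operatorname{col}(\Phi,Y_f),\qquad \Phi^\perp=I-\Phi^\dagger\Phi .$$
An online window is $\zeta=\operatorname{col}(\phi,y_f)$, and we call $\phi=\operatorname{col}(u_p,u_f,y_p)$ its *query*. A bar marks noiseless quantities.

The noiseless offline input is persistently exciting of order $L+n$, so $\operatorname{im}\bar Z$ is the space of all trajectories of length $L$ [2]. Since $L_p\ge\ell$, a trajectory is determined by its query. Hence $\bar Z$ and $\bar\Phi$ have the same kernel.

The min-max controller of [1] guards against the set
$$\hat{\mathcal Y}(\phi,\Lambda)=\{Y_f\Phi^\dagger\phi+Y_f\Phi^\perp w:\ \|\Phi^\perp w\|^2\le\Lambda\}.\tag{1}$$

### B. Noise Model and Safe Sizes

We measure inputs and outputs in units of their nominal noise standard deviations. This does not affect $\Lambda$, because rescaling channels changes neither $\Phi^\perp$ nor $\Phi^\dagger\phi$ when $\Phi$ has full row rank.

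**Assumption 1.** The measurements are $u=\bar u+\xi_u$ and $y=\bar y+\xi_y$, where $\|\xi_u(t)\|\le\bar\xi_u$ and $\|\xi_y(t)\|\le\bar\xi_y$.

This is the noise model of [1]. We call such noise *admissible* and put $\kappa^2=\bar\xi_u^2+\bar\xi_y^2$. Let $\mathcal Y(\phi)$ be the set of all $y_f$ for which $\operatorname{col}(\phi,y_f)$ is a trajectory plus admissible noise.

The shape of (1) comes from the noise actually present in the record. An upper bound on $\Lambda$ therefore needs some information about that noise. Put $G=ZZ^\top/T$ and $\bar G=\bar Z\bar Z^\top/T$.

**Assumption 2.** For some $0<\eta\le1/10$,
$$(1-\eta)(\bar G+I)\preceq G\preceq(1+\eta)(\bar G+I),\tag{2}$$
and the smallest nonzero singular value of $\bar\Phi$ is at least $\sqrt T/\eta$.

In particular, $Z$ has full row rank.

**Remark 1.** The singular value condition holds once the excitation is strong enough. For (2), let $\Xi=Z-\bar Z$. Expanding $v^\top(G-\bar G-I)v$ shows that it suffices to have
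$$\|\Xi\Xi^\top/T-I\|\le\eta/2,\qquad \|\Xi\bar Z^\dagger\bar Z/\sqrt T\|\le\eta/2.\tag{3}$$
Suppose the offline noise is admissible, i.i.d., centered, of identity covariance, and independent of the noiseless record. Then each matrix in (3) has expected squared Frobenius norm at most $\kappa^4L^2/T$. By Markov's inequality, (2) holds with probability at least $1-8\kappa^4L^2/(\eta^2T)$.

**Definition 1 (Least safe sizes).** Fix $\rho\ge\kappa\sqrt{2L}$ and let $\mathcal Q=\{\phi:\sqrt T\|\Phi^\dagger\phi\|\le\rho\}$.

- $\Lambda_\star$ is the least $\Lambda$ such that $\mathcal Y(\phi)\subseteq\hat{\mathcal Y}(\phi,\Lambda)$ for every $\phi\in\mathcal Q$.
- $\Lambda_\circ$ is the least $\Lambda$ such that, for every $\phi\in\mathcal Q$, some translate of $\hat{\mathcal Y}(\phi,\Lambda)$ contains $\mathcal Y(\phi)$.

The first inclusion is the conclusion of [1, Theorem 1], and membership in $\mathcal Q$ can be checked from data. The second definition allows any center, including a nonlinear one computed from the true plant.

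## III. A Safe Size Determined by the Order

### A. Reduction to a Subspace of Annihilators

Index the samples of a window by age, so that $k=0$ is the most recent. Let $\mathcal A_m$ be the orthogonal complement of the trajectories of length $m$. By controllability, each such trajectory is part of a trajectory starting from rest. Splitting $v$ into input and output components therefore gives
$$\mathcal A_m=\{v:\ \deg v<m,\ v^u(z)+M(z)^\top v^y(z)=0\}.\tag{4}$$
For $m\ge\ell$ its dimension is $n_ym-n$. Define
$$\mathcal E=\mathcal A_L\ominus z^{L_f}\mathcal A_{L_p},\qquad \Gamma=\max_{\xi\text{ admissible}}\|P_{\mathcal E}\xi\|.$$

Write $P=P_{\mathcal A_L}$ and $Ey_f=\operatorname{col}(0,y_f)$. The map $PE$ is injective, because a trajectory with zero query is zero. Its image is orthogonal to $z^{L_f}\mathcal A_{L_p}$. Comparing dimensions gives $\mathcal E=\operatorname{im}PE$.

Let $\Lambda(\zeta)$ be the least $\Lambda$ with $y_f\in\hat{\mathcal Y}(\phi,\Lambda)$, and put $\|\zeta\|_*^2=\zeta^\top G^{-1}\zeta$.

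**Proposition 1.** *Let Assumptions 1 and 2 hold. For every $e\in\operatorname{im}E$,*
$$T\Lambda(e)=\|e\|_*^2,\qquad(1-\eta)\|e\|_*\le\|Pe\|\le(1+\eta)\|e\|_*.\tag{5}$$
*If $\zeta$ is a trajectory plus admissible noise $\xi$ and its query lies in $\mathcal Q$, then*
$$\big|\sqrt{T\Lambda(\zeta)}-\|P_{\mathcal E}\xi\|\big|\le10\eta\rho.\tag{6}$$
*Consequently $|\sqrt{T\Lambda_\star}-\Gamma|\le10\eta\rho$.*

*Proof.* Every solution of $Zg=\zeta$ satisfies $\|g\|^2=\|\Phi^\dagger\phi\|^2+\|\Phi^\perp g\|^2$. Minimizing over $g$ gives
$$T\Lambda(\zeta)=\|\zeta\|_*^2-T\|\Phi^\dagger\phi\|^2.\tag{7}$$
The left side has minimum zero as $y_f$ varies. So the subtracted term is the squared $\|\cdot\|_*$-distance from $\zeta$ to $\operatorname{im}E$, and
$$s:=\sqrt{T\Lambda(\zeta)}=\max\{e^\top G^{-1}\zeta:\ e\in\operatorname{im}E,\ \|e\|_*=1\}.$$

Write $(\bar G+I)^{-1}=P+R$, where $0\preceq R\preceq\bar G^\dagger$. By (2),
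$$(1-\eta)G^{-1}\preceq P+R\preceq(1+\eta)G^{-1}.\tag{8}$$
For $e\in\operatorname{im}E$, the trajectory $e-Pe$ has the same query as $-Pe$. The singular value condition gives
$$e^\top Re\le T\|\bar Z^\dagger(e-Pe)\|^2\le\eta^2\|Pe\|^2.$$
If $\|e\|_*=1$, it follows that $(1-\eta)/(1+\eta^2)\le\|Pe\|^2\le1+\eta$. Together with (7), this proves (5).

For such $e$, (8) and the Cauchy–Schwarz inequality give
$$|e^\top G^{-1}\zeta-e^\top P\zeta|\le\eta\|\zeta\|_*+|e^\top R\zeta|\le3\eta\|\zeta\|_*.$$
Here $e^\top P\zeta=\langle Pe,P_{\mathcal E}\xi\rangle$, and $Pe$ takes every direction in $\mathcal E$. Put $s_0=\|P_{\mathcal E}\xi\|\le\rho$. Maximizing over $e$ and using $\|\zeta\|_*\le s+\rho$ yields
$$|s-s_0|\le\eta s_0+3\eta(s+\rho)\le7\eta\rho+3\eta|s-s_0|,$$
which proves (6).

Finally, the query of every admissible pure-noise window $\zeta=\xi$ lies in $\mathcal Q$, since $\|\xi\|_*^2\le2\kappa^2L$. Taking suprema proves the last claim. ∎

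### B. A Sum Rule for Finite Windows

For $m\ge\ell$, the forward and backward one-step prediction error filters form the spaces
$$\mathcal F_m=\mathcal A_{m+1}\ominus z\mathcal A_m,\qquad\mathcal F'_m=\mathcal A_{m+1}\ominus\mathcal A_m.$$
Both have dimension $n_y$.

**Lemma 1 (Sum rule).** *For orthonormal bases $\{f^i\}$ of $\mathcal F_m$ and $\{g^i\}$ of $\mathcal F'_m$,*
$$\sum_{i=1}^{n_y}\sum_{k=0}^m\Big(k\|f^i_k\|^2+(m-k)\|g^i_k\|^2\Big)=n.$$
*In particular, $\sum_kk\|f_k\|^2\le n$ for every unit vector $f\in\mathcal F_m$.*

*Proof.* Let $(Kv)_k=kv_k$, and let $t$ be the trace of the compression of $K$ to $\mathcal A_m$. Its compression to $z\mathcal A_m$ has trace $t+\dim\mathcal A_m$. Computing the trace on $\mathcal A_{m+1}$ from the two decompositions gives
$$t+n_ym-n+\sum_i\langle f^i,Kf^i\rangle=t+\sum_i\langle g^i,Kg^i\rangle.$$
This is the stated identity, and all its terms are nonnegative. ∎

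The two decompositions are the ones behind the Levinson recursion. Lemma 1 is a finite-window counterpart of the classical formula $\sum_kk|B_k|^2=n$ for a stable all-pass function of degree $n$.

The next lemma uses two known facts.

**(F1)** The transpose of a normalized left coprime factorization [15, Ch. 21] gives a real rational matrix $W$ whose $n_y$ columns span the solutions of the equation in (4). Both $W$ and a left inverse of $W$ are analytic on the closed unit disk, and $W^*W=I$ on the circle. Its McMillan degree is at most $n$. For some conjugation-invariant list $\lambda_1,\dots,\lambda_n$ in the open disk, $W(z)\prod_j(1-\lambda_jz)$ is a polynomial of degree at most $n$.

**(F2)** For each integer $r\ge1$ there is a real polynomial $p$ of degree at most $r$ with $p(0)=1$, $p(1)=0$ and $|p|\le e^{2/r}$ on the closed disk. This is Halász's lemma. The optimal bound is $\cos(\pi/(2r+2))^{-r-1}$ [16].

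**Lemma 2.** *For every $m\ge\ell$ and every unit vector $f\in\mathcal F_m$,*
$$\|f\|_1\le\gamma_n:=2n+6+\sqrt{2n\ln n}.$$

*Proof.* Put $k_0=\lceil m/n^2\rceil$. By Lemma 1 and Cauchy–Schwarz,
$$\sum_{k>k_0}\|f_k\|\le\sqrt{n\ln(m/k_0)}\le\sqrt{2n\ln n}.$$
This suffices if $k_0=1$, so assume $m>n^2$.

By (F1), $f=Wx$ with $x$ analytic and $\|x\|=1$. Put $a=x(0)$ and $r=\lfloor m/n\rfloor$. With $p$ from (F2), the function
$$g(z)=W(z)a\prod_{j=1}^np(\lambda_jz)$$
is a real polynomial of degree at most $nr\le m$. It lies in $\mathcal A_{m+1}$ and has $g(0)=f(0)$. Thus $g-f\in z\mathcal A_m$, which is orthogonal to $f$. It follows that $1\le\|g\|\le e^{2n/r}\|a\|$, and hence
$$\|f-Wa\|^2=1-\|a\|^2\le4n/r\le8n^2/m.$$
Since $k_0+1\le3m/n^2$, we obtain $\sum_{k\le k_0}\|f_k-(Wa)_k\|\le\sqrt{24}<5$.

It remains to show $\|Wa\|_1\le2n+1$, for which we follow [8]. The Hankel operator of $Wa$ has rank at most $n$ and norm at most one. Its nuclear norm is therefore at most $n$. The nuclear norm bounds the sum of the norms of the blocks on any one diagonal. Two adjacent diagonals contain every coefficient except the constant one, whose norm is at most one. ∎

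### C. The Guarantee

Put
$$\Psi=L_f\Big(1+n\min\Big\{n,\ \ln\Big(1+\frac{L_p}{nL_f}\Big)\Big\}\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\Lambda_\star\le\frac{\big(\kappa\sqrt{\bar\Psi}+10\eta\rho\big)^2}{T},\tag{9}$$
*where*
$$\bar\Psi=\min\Big\{L,\ \ 2L_f+2nL_f\ln\Big(1+\frac{L_p}{nL_f}\Big),\ \ \gamma_n^2L_f\Big\}\le C\Psi.$$

*Proof.* By Proposition 1, it suffices to show $\Gamma^2\le\kappa^2\bar\Psi$. Since $\langle v,\xi\rangle\le\kappa\|v\|_1$, we need $\|v\|_1^2\le\bar\Psi$ for every unit $v\in\mathcal E$. The bound $L$ is immediate.

We have the orthogonal decomposition $\mathcal E=\bigoplus_{j<L_f}z^j\mathcal F_{L-1-j}$. Thus $v=\sum_j\alpha_jz^jf^j$ with unit vectors $f^j$ and $\sum_j|\alpha_j|\le\sqrt{L_f}$. Lemma 2 gives $\|v\|_1\le\gamma_n\sqrt{L_f}$.

Next, put $k^+=\max\{k-L_f+1,0\}$. Since $(k+j)^+\le k$ for $j<L_f$, Lemma 1 and the triangle inequality give
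$$\sum_kk^+\|v_k\|^2\le nL_f.\tag{10}$$
Cauchy–Schwarz with weights $1+k^+/(nL_f)$ now yields
$$\|v\|_1^2\le2\Big(L_f+\sum_{i=1}^{L_p}\frac1{1+i/(nL_f)}\Big)\le2L_f+2nL_f\ln\Big(1+\frac{L_p}{nL_f}\Big).\qquad∎$$

**Remark 2.** The right side of (9) is nondecreasing in $n$, so an upper bound on the order is enough. Given $\eta$, $\rho$ and $\kappa$, no gain, stability margin or absolute noise level is needed.

## IV. Matching Lower Bounds

All examples have one input, one output and $\bar\xi_u=\bar\xi_y=\kappa/\sqrt2$. We call this the *scalar setting*. If $\kappa\ge\sqrt2$, Remark 1 applied to random signs shows that each example has records satisfying Assumption 2 with $\eta$ arbitrarily small.

### A. All-Pass Plants on Finite Windows

Given integers $r\ge1$ and $h_1,\dots,h_J\ge2$, put
$$\lambda_j=1-\frac1{h_j},\quad b(z)=\prod_j(z-\lambda_j)^r,\quad d(z)=\prod_j(1-\lambda_jz)^r,\quad B=\frac bd.\tag{11}$$
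The plant $M=B$ is stable and all-pass, with order and lag $rJ$. By (4),
$$\mathcal A_m=\{Wdx:\ \deg x<m-rJ\},\tag{12}$$
where $W=\operatorname{col}(-B,1)/\sqrt2$.

**Lemma 3.** *Suppose the spaces $\mathcal A_m$ have the form (12), with $W$ analytic on the closed disk and of unit length on the circle. Let $s\ge r$ be an integer with $L_p\ge9s\sum_jh_j$. For every real polynomial $a$ with $\deg a<L_f$ and $\|a\|=1$, and every window $\xi$,*
$$\|P_{\mathcal E}\xi\|\ge\langle Wa,\xi\rangle-\epsilon_s\|\xi\|,\qquad\epsilon_s=(1+e^{-s})^J-1.$$

*Proof.* Let $t(x)$ consist of the first $8s$ terms of the Taylor series of $(1-x)^{-r}$. For $|x|\le1/e$,
$$|(1-x)^rt(x)-1|\le2^r\sum_{i\ge8s}\binom{i+r-1}ie^{-i}\le4^r(2/e)^{8s}\le e^{-s}.$$
Substitute $x=(\lambda_jz)^{h_j}$ into $(1-x)^rt(x)$ and multiply over $j$. The result is a polynomial $\chi$ divisible by $d$, with $\deg\chi\le L_p$ and $|\chi-1|\le\epsilon_s$ on the circle.

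Hence $Wa\chi\in\mathcal A_L$, so the projection $v$ of $Wa$ onto $\mathcal A_L$ satisfies $\|v-Wa\|\le\epsilon_s$ and $\|v\|\le1$. Also $\langle Wa,z^{L_f}Wdx\rangle=\langle a,z^{L_f}dx\rangle=0$, so $v\in\mathcal E$. The claim follows from $\|P_{\mathcal E}\xi\|\ge\langle v,\xi\rangle$. ∎

Write $B(e^{i\omega})=e^{i\psi(\omega)}$ and $\tau=\psi'$. On $[0,\pi]$ we have $\delta_j:=|1-\lambda_je^{i\omega}|\asymp1/h_j+\omega$, and
$$\tau=r\sum_j\frac{1-\lambda_j^2}{\delta_j^2}\asymp r\sum_j\frac{h_j}{1+h_j^2\omega^2},\qquad-\tau'\asymp r\sum_j\frac{\sin\omega}{h_j\delta_j^4}.\tag{13}$$

We use van der Corput's estimate [17, Ch. VIII, §1.2]. Suppose a real phase $\varphi$ satisfies $|\varphi^{(j)}|\ge\mu$ on an interval $I$, where either $j=2$, or $j=1$ and $\varphi'$ is monotone. Then
$$\Big|\int_Ige^{i\varphi}\Big|\le C\mu^{-1/j}\Big(\sup_I|g|+\int_I|g'|\Big).\tag{14}$$

### B. Sets with an Arbitrary Center

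**Theorem 2.** *(i) Under Assumptions 1 and 2,*
$$T\Lambda_\circ\le(1-\eta)^{-2}\kappa^2\min\{L,\ e(n+1)L_f\}.$$

*(ii) In the scalar setting, for all $n,L_p,L_f\ge1$ there is a stable all-pass plant of order at most $\min\{n,L_p\}$ such that $\Gamma^2\ge c\kappa^2\min\{L,nL_f\}$. For this plant, every record satisfying Assumption 2 has*
$$T\Lambda_\circ\ge c\kappa^2\min\{L,nL_f\}.$$

*Proof of (i).* For $\theta\ge0$ and $a\in\mathbb R^{n_yL_f}$, let
$$S(\theta)=\min\Big\{\sum_ke^{\theta k}\|v_k\|^2:\ v\in\mathcal A_L,\ E^\top v=a\Big\}.$$
The minimizer is linear in $a$, say $v=V_\theta a$, and $S(0)=a^\top(E^\top PE)^{-1}a$.

The plant $M(e^{\theta/2}z)$ has the same order and lag as $M$. The polynomial $v(e^{\theta/2}z)$ is its annihilator of least norm with prescribed future-output components, so it lies in the space $\mathcal E$ of that plant. Differentiating the minimum and applying (10) gives
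$$S'(\theta)=\sum_kke^{\theta k}\|v_k\|^2\le\mu S(\theta),\qquad\mu=(n+1)L_f-1.$$
Choose $e^\theta=1+1/\mu$. Then
$$\|V_\theta a\|_1^2\le\frac{S(\theta)}{1-e^{-\theta}}\le e(n+1)L_f\,a^\top(E^\top PE)^{-1}a.$$

Since $V_\theta^\top E=I$, we can write $V_\theta^\top\zeta=y_f-\hat y(\phi)$ for a linear predictor $\hat y$. For a trajectory plus admissible noise, $|a^\top(y_f-\hat y)|\le\kappa\|V_\theta a\|_1$. By duality,
$$\|PE(y_f-\hat y)\|^2\le e(n+1)L_f\kappa^2.$$
The choice $\theta=0$ gives the bound $L\kappa^2$ instead. Now apply (5).

*Proof of (ii).* It suffices to find $y_f\in\mathcal Y(0)$ with
$$\|PEy_f\|^2\ge c\kappa^2\min\{L,nL_f\}.\tag{15}$$
Indeed, $PEy_f=P_{\mathcal E}\xi$ for an admissible $\xi$, which bounds $\Gamma$ from below. Moreover $\mathcal Y(0)$ is symmetric, so its best center is zero, and (5) bounds $\Lambda_\circ$ from below.

If $L_p<18L_f$, take $M=z$ and let every entry of $y_f$ be $\kappa/\sqrt2$. The vectors $z^j\operatorname{col}(-z,1)/\sqrt2$, $j<L_f$, form an orthonormal basis of $\mathcal E$. Thus $\|PEy_f\|^2=\kappa^2L_f/4$, which proves (15).

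Otherwise take $M=B$ in (11) with
$$J=1,\qquad h=2L_f,\qquad r=\min\{n,\lfloor L_p/(18L_f)\rfloor\}.$$
We construct a long, weak input that this plant compresses into a large output pulse. Put
$$\Pi(z)=\frac{1-z^2}{h(1-\lambda z)^3}.$$
Let $\bar u(t)$ and $\bar y(t)$, $t\in\mathbb Z$, be the Fourier coefficients of $\alpha\Pi/B$ and $\alpha\Pi$, with $t=0$ the first future sample. These form a trajectory of the stable plant, and $\bar y(t)=0$ for $t<0$.

To bound $\bar u(t)$, divide $(0,\pi)$ into dyadic intervals accumulating at both endpoints. On each interval, $\sin\omega$ and $\delta=|1-\lambda e^{i\omega}|$ vary by bounded factors, and the length is comparable to $\sin\omega\le C\delta$. The supremum and the variation of $\Pi$ there are at most $C\sin\omega/(h\delta^3)$. By (13) and (14) with $j=2$, the interval contributes at most
$$\frac{C\alpha}{\sqrt r}\,\frac{\sqrt{h\sin\omega}}{1+h\omega}$$
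to $|\bar u(t)|$. These bounds sum to at most $C\alpha/\sqrt r$, uniformly in $h$ and $t$.

Take $\alpha=c\kappa\sqrt r$ with $c$ small enough that $\xi_u=-\bar u$ is admissible. With $\xi_y=0$, the query is then zero. Hence $y_f=\bar y_f\in\mathcal Y(0)$.

For $0\le t<L_f$ we have $\lambda^t\ge1/2$, and $\lambda^{-2}-1\le6/h$. Therefore
$$\Pi_t=\frac{\lambda^t}h\Big(2t+1-\binom t2(\lambda^{-2}-1)\Big)\ge\frac{t+1}{4h},$$
so $\|y_f\|^2\ge c\kappa^2rL_f$. Apply Lemma 3 to the window $Ey_f$, with $s=r$ and with $a$ equal to $y_f/\|y_f\|$ indexed by age. It gives
$$\|PEy_f\|\ge(1/\sqrt2-1/e)\|y_f\|.$$
Since $rL_f\ge c\min\{L,nL_f\}$, this proves (15). ∎

The predictor in part (i) depends on the plant. Its role is to show that the lower bound in part (ii) has the right order.

### C. Sets Centered at the SPC Prediction

**Theorem 3.** *In the scalar setting, let $n,L_f\ge1$.*

*(i) For every $L_p\ge1$ there is a stable all-pass plant of order at most $\min\{n,L_p\}$ such that every record satisfying Assumption 2 has*
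$$\sqrt{T\Lambda_\star}\ge c\kappa\sqrt\Psi-10\eta\rho.$$

*(ii) For every $\varepsilon>0$ there are $L_p\ge n$ and a minimal, unstable plant of order $n$ such that every record satisfying Assumption 2 has*
$$\sqrt{T\Lambda_\star}\ge(2n+1-\varepsilon)\kappa\sqrt{L_f}-10\eta\rho.$$

*Proof.* By Proposition 1, it suffices to bound $\Gamma$ from below. Put
$$D(z)=\frac1{L_f}\sum_{k<L_f}z^k,\qquad a=\sqrt{L_f}\,D,\qquad F=BD.$$
Note that $\|a\|=1$.

*Part (i).* Let
$$J=\min\Big\{n,\ \Big\lfloor\log_2\frac{L_p}{18nL_f}\Big\rfloor\Big\},$$
and let $J_0$ be a large absolute constant. If $J<J_0$, then $n\le C$ or $L_p\le CnL_f$. In either case $\Psi\le C\min\{L,nL_f\}$, and Theorem 2(ii) applies.

Assume $J\ge J_0$. Take $M=B$ in (11) with $r=\lfloor n/J\rfloor$ and $h_j=2^jL_f$. This places $r$ poles at each of $J$ time scales. By (13), $\tau$ is decreasing on $(0,\pi]$ and satisfies $\tau\le Cr\min\{h_J,1/\omega\}$. Keeping a term with $1\le h_j\omega\le2$ also gives
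$$\tau\ge cr/\omega,\qquad-\tau'\ge cr/\omega^2\qquad(1/h_J\le\omega\le1/L_f).\tag{16}$$

We first show that the coefficients
$$B_k=\frac1\pi\operatorname{Re}\int_0^\pi e^{i(\psi(\omega)-k\omega)}d\omega$$
are individually small. Fix a large absolute constant $\beta\ge1$, and suppose $\beta rL_f\le k\le rh_J/\beta$. Split the integral at $r/(\beta k)$ and $\beta r/k$, both of which lie in the range of (16).

On the first piece $\tau\ge2k$, and on the last $\tau\le k/2$. By (14), these pieces contribute at most $C/k$. On the middle piece $|\tau'|\ge ck^2/r$, so it contributes at most $C\sqrt r/k$. Averaging $L_f$ consecutive coefficients gives
$$|F_k|\le C\sqrt r/k\qquad\text{for }k_0:=2\beta rL_f\le k\le k_1:=rh_J/\beta.\tag{17}$$

Next we show that their first moment is large. Since $|D(e^{i\omega})|\ge1/2$ for $|\omega|\le1/L_f$, Parseval's identity and (16) give
$$\sum_kkF_k^2=\frac1\pi\int_0^\pi\tau|D|^2d\omega+\sum_kkD_k^2\ge crJ.$$
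The terms with $k<k_0$ contribute at most $k_0\|F\|^2=2\beta r$. The terms with $k>k_1$ contribute at most $\|F'\|^2/k_1\le Cr$, because
$$\|F'\|^2\le\frac2\pi\int_0^\pi\tau^2d\omega+2\|D'\|^2\le Cr^2h_J.$$
For large $J_0$, the range in (17) therefore contributes at least $crJ$. Combining this with (17) yields
$$\sum_{k\le k_1}|F_k|\ge c\sqrt r\,J.\tag{18}$$

Choose $\xi_k=(\kappa/\sqrt2)\operatorname{col}(-\operatorname{sign}F_k,0)$ for $k\le k_1$, and $\xi_k=0$ otherwise. By the choice of $J$, this noise fits in the window and Lemma 3 applies with $s=rJ$. We have $\epsilon_s\le2Je^{-J}$ and $\|\xi\|\le\kappa\sqrt{r2^JL_f}$. Hence (18) gives
$$\Gamma\ge\kappa\sqrt{rL_f}\,J\big(c-2(\sqrt2/e)^J\big).$$
For large $J_0$, this implies $\Gamma^2\ge c\kappa^2L_fnJ\ge c\kappa^2\Psi$.

*Part (ii).* As in the extremal examples for the inequality of [8], we use widely separated poles. Write
$$\frac{z-\lambda}{1-\lambda z}=-\lambda+g_\lambda(z),\qquad g_\lambda=(1-\lambda^2)\sum_{k\ge1}\lambda^{k-1}z^k.$$
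As $\lambda\uparrow1$, we have $\|g_\lambda\|_1\to2$ and $\|(1-z)g_\lambda\|_1\to0$, and the coefficients of $g_\lambda$ tend uniformly to zero. For any summable $H$, it follows that $\|g_\lambda H-H(1)g_\lambda\|_1\to0$ and
$$\Big\|\frac{z-\lambda}{1-\lambda z}H\Big\|_1\longrightarrow\|H\|_1+2|H(1)|.$$
Each all-pass factor equals one at $z=1$, and $D(1)=\|D\|_1=1$. Applying the limit $n$ times gives $B$ as in (11), with $r=1$ and $J=n$, and an integer $k_1$ such that
$$\sum_{k\le k_1}|F_k|>2n+1-\varepsilon/2.$$

For $\nu\ne0$, the plant $M=-1+\nu/b(z)$ has order $n$, and (4) gives
$$\mathcal A_m=\{x\operatorname{col}(b-\nu,b):\ \deg x<m-n\}.$$
At fixed horizons, these spaces and their projectors converge as $\nu\to0$ to those in (12) with $W=\operatorname{col}(B,B)/\sqrt2$.

For the limiting spaces, take $\xi_k=(\kappa/\sqrt2)\operatorname{sign}(F_k)\operatorname{col}(1,1)$ for $k\le k_1$, and zero otherwise. Then
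$$\langle Wa,\xi\rangle>(2n+1-\varepsilon/2)\kappa\sqrt{L_f}.$$
The error in Lemma 3 tends to zero as $L_p\to\infty$. Choosing first $L_p$ large and then $\nu$ small completes the proof. ∎

**Remark 3.** Let $\eta\to0$ for each plant and pair of horizons, with $\rho$ fixed. Then $T\Lambda_\star\to\Gamma^2$. In the scalar setting, the supremum of $\Gamma^2$ over plants of order at most $n$ and lag at most $L_p$ is comparable to $\kappa^2\Psi$. Taking the supremum over $L_p$ as well gives
$$2n+1\le\sup\frac{\Gamma}{\kappa\sqrt{L_f}}\le2n+6+\sqrt{2n\ln n}.$$
By Theorem 2, changing the center improves the worst-case size by only a constant factor when $L_p\le nL_f$. For longer windows the factor is of order $\min\{n,\ln(1+L_p/(nL_f))\}$.

## V. Consequences for Existing Sizing Rules

*The perturbation threshold.* Fix a noiseless record and a noise pattern satisfying (3). Fix also an online trajectory with nonzero query. In physical units, multiply all noise by $\sigma\to0$. The threshold $\Lambda_o$ of [1, Theorem 1] is at least a fixed multiple of
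$$\sigma^2\,\|(Y_f\Phi^\perp)^\dagger\|^2\,\|\Phi^\dagger\|^4.$$
We have $Y_f\Phi^\perp=O(\sigma)$. If $n_yL_p>n$, the smallest singular value of $\Phi$ is also $O(\sigma)$. Thus $\Lambda_o$ grows at least as $\sigma^{-4}$. A similar divergence of perturbation bounds is noted in [5].

In contrast, Assumption 2 holds for all small $\sigma$, and (2) keeps $\sqrt T\|\Phi^\dagger\phi\|$ bounded. The safe size (9) can therefore be taken independent of $\sigma$.

*The empirical rule.* The tuning rule of [1] returns $\Lambda_e=\max_{i\le N_e}\Lambda(\zeta^i)$ over $N_e$ validation windows. Let Assumption 2 hold. Suppose the validation queries lie in $\mathcal Q$ and the noise samples within each window are independent, centered and admissible.

For a unit $v\in\mathcal E$, Hoeffding's inequality gives $\Pr(\langle v,\xi\rangle>x)\le e^{-x^2/(2\kappa^2)}$. The unit sphere of $\mathcal E$ has a $1/2$-net with at most $5^{n_yL_f}$ points. A union bound and (6) show that, with probability at least $1-\alpha$,
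$$\sqrt{T\Lambda_e}\le\kappa\sqrt{13n_yL_f+8\ln(N_e/\alpha)}+10\eta\rho.$$
Now take a plant from Theorem 3(i), with $\Psi\ge CL_f$ and $\eta\rho\le c\kappa\sqrt\Psi$. If $\ln(N_e/\alpha)\le c\Psi$, then $\Lambda_e<\Lambda_\star$ with probability at least $1-\alpha$. On these plants, random validation needs exponentially many windows in $\Psi$ to reach a worst-case safe size.

*The feedback threshold.* Theorem 2 of [1] might suggest that feedback escapes these bounds. Its threshold is proportional to $\|X\|^{-2}$, where $X=(I-\bar M_fK)(I+M_fK)$. Here $K$ is a strictly causal gain, and $\bar M_f,M_f$ are the true and estimated maps from future inputs to future outputs. The proof, however, bounds $\|X^{-1}\|$ by $1/\|X\|$, and the printed statement fails.

To see this, let $K=sK_0$ with $\bar M_fK_0M_fK_0\ne0$, and let $s\to\infty$. The matrix $X$ is nonsingular for all large $s$. The printed threshold is $O(s^{-4})$, so the predicted closed-loop set has diameter $O(1/s)$. For consistent past data, the true set has diameter at least $2\bar\xi_y$, since $K$ cannot affect the noise on the first future output.

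## VI. Conclusion

For weak, nearly white offline noise and bounded queries, we determined up to absolute constants the worst-case size that the uncertainty set of [1] needs under bounded online noise. We also found the leading constant over all past horizons and the largest saving that a different center can bring to this worst case. The upper bounds rest on a sum rule for finite-window predictors, and stable all-pass plants match their orders of growth. Sharp bounds for strongly colored offline noise, low signal-to-noise ratios and short records remain open.
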